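# Locked Global Minima in Overparameterized Three-Layer Networks: Rigidity and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Şimşek et al. (2021) proved that one extra neuron per layer joins all permuted copies of a teacher network by zero-loss paths. For two layers and suitable smooth activations, they also proved that the resulting manifold contains every global minimum of the population loss. We show that with three layers and a ReLU or leaky ReLU activation, the global minima stay disconnected however wide the student is. The teacher is the fixed function $|x_1|+|x_2|$, which has hidden widths $(4,1)$, and the input distribution has full support. For all student widths $m_1,m_2\ge 50$, the zero-loss set has $m_2^{\Theta(m_1m_2)}$ connected components, counted up to permutations of neurons. The lower bound comes from *locked* components, in which no zero-loss path can free even one neuron. We construct them from rigid closed polygons in the space of second-layer preactivations.

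## 1 Introduction

Fix a teacher network and let the student grow. With infinitely many data points, the global minima are the parameters at which the student computes exactly the teacher's function. Is this set connected once the student is wide enough?

Şimşek et al. (2021) approach the question through the *expansion manifold*, obtained from the teacher by duplicating neurons, adding groups of neurons that cancel, and permuting. It is connected at any depth as soon as each hidden layer has one extra neuron. For two layers and a class of smooth activations, it is the entire zero-loss set.

Their analysis leaves out ReLU, which has further invariances. One might hope to cover it by listing these invariances and paying for them with a few more neurons. This works for our teacher with two layers. With three layers it fails at every large width, because the additional neurons can be assembled into new exact representations of the teacher that cannot be taken apart.

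### 1.1 Main Contributions

1. **No width threshold.** For the teacher $|x_1|+|x_2|$, the zero-loss set of a three-layer student is disconnected for all $m_1,m_2\ge50$, even modulo permutations. This holds for ReLU and leaky ReLU, with or without biases, in every input dimension $d\ge2$.
2. **Global minima that use every neuron.** At all these widths, some components contain no expansion of any narrower network (Theorem 4.1).
3. **A sharp count.** The number of components modulo permutations is $m_2^{\Theta(m_1m_2)}$ (Theorem 4.2). For equal widths this is $m^{\Theta(m^2)}$, whereas the count of expansion subspaces in Şimşek et al. is $m^{O(m)}$.

### 1.2 Related Work

For a finite dataset, a hidden layer wider than the number of samples removes spurious valleys (Venturi et al., 2018). Under conditions on the activation and the later layers, it also connects the sublevel sets (Nguyen, 2019; 2021). These thresholds grow with the sample size and say nothing about the population loss.

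The closest negative result is due to Kuditipudi et al. (2019). For each student width they construct a finite dataset, labelled by a small two-layer ReLU teacher, whose global minima are disconnected. Their dataset depends on the width. Here one learning problem serves all widths, and every minimum agrees with the teacher on all inputs. Zimmermann et al. (2026) give a fixed planar teacher with spurious local minima at arbitrary overparameterization. Those minima belong to two-layer networks and have positive loss.

Our zero-loss set is a fiber of the map from parameters to functions. Such fibers have been studied for deep tanh networks (Fefferman, 1994; Vlačić & Bölcskei, 2021) and shallow ReLU networks (Petzka et al., 2020; Dereich & Kassing, 2022). Grigsby et al. (2022) give examples of disconnected ReLU fibers. Grigsby et al. (2023) and Grillo & Montúfar (2026) study identifiable parameters, and Gegenfurtner et al. (2026) describe the generic fibers of three-layer bottleneck networks. As in these works on ReLU, we keep track of where the gradient jumps. We know of no earlier example of one function whose ReLU fibers are disconnected at all large widths.

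**Notation.** We write $\mathbb Z_n$ for the integers modulo $n$, and $P_{i,j}$ for coordinate $j$ of a vector $P_i$. A *kink* is a jump of the gradient. Components are connected components.

## 2 Zero-Loss Sets

Fix $\lambda\in[0,1)$ and let
$$\sigma(t)=\max(t,\lambda t)=\tfrac{1-\lambda}{2}|t|+\tfrac{1+\lambda}{2}t. \tag{1}$$
A three-layer network on $\mathbb R^d$, $d\geq 2$, with hidden widths $(m_1,m_2)$ is
$$f(x|\theta)=\sum_{j=1}^{m_2}c_j\,\sigma(g_j(x)),\qquad g_j(x)=\sum_{i=1}^{m_1}V_{ji}\,\sigma(w_i\cdot x).$$
Biases may be added in any layer. The teacher is $f^*(x)=|x_1|+|x_2|$. It has a representation of widths $(4,1)$, since $\sigma(t)+\sigma(-t)=(1-\lambda)|t|$ and $f^*\geq0$.

Let $\mu$ be a distribution with full support and finite second moments, and let $L(\theta)=\int(f(x|\theta)-f^*(x))^2\,\mu(dx)$. The global minima form the set
$$\mathcal Z=\{\theta: f(\cdot|\theta)=f^*\}.$$

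**Definition 2.1.** A component of $\mathcal Z$ is ***locked*** if it contains no point at which all outgoing weights of some hidden neuron vanish.

Throughout a locked component, the neurons of each hidden layer are linearly independent functions. Otherwise we could transfer the outgoing weights of one neuron to the others along a segment in $\mathcal Z$. Every point of the component is therefore irreducible in the sense of Şimşek et al., and none is an expansion of a narrower network.

**Lemma 2.1.** *The components of $\mathcal Z$ correspond bijectively to those of the bias-free model with $d=2$. The correspondence respects permutations and lockedness.*

*Proof.* Multiply all biases by $t\in(0,1]$. The network function becomes $tf^*(x/t)=f^*(x)$, and continuity covers $t=0$. Next multiply all weights on $x_3,\dots,x_d$ by $t\in[0,1]$, which also preserves $f^*$. Together these give a deformation retraction that commutes with permutations and leaves $V$ and $c$ unchanged. $\blacksquare$

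From now on $d=2$ and there are no biases. For comparison, we record a routine consequence of the two-layer theory (Appendix A.1).

**Proposition 2.2.** *For two-layer students of width $m\ge5$, the set of parameters computing $f^*$ is connected.*

## 3 Foundations: Rigid Polygons

Fix signs $\varepsilon\in\{\pm1\}^m$, and call $j$ a *plus* or *minus* coordinate according to $\varepsilon_j$. Define
$$h(u)=\sum_{j=1}^m\varepsilon_j\,\sigma(u_j),\qquad u\in\mathbb R^m.$$
For a network with $m_2=m$ and $\operatorname{sign}c=\varepsilon$, put $G_j=|c_j|g_j$, so that $f=h\circ G$. The map $G$ sends the square $S=\{f^*=1\}$ to a closed polygon in $\mathbb R^m$. By homogeneity, the loss vanishes exactly when this polygon lies in $\{h=1\}$.

**Definition 3.1.** Coordinate $j$ *crosses* an edge $[P,Q]$ if $P_jQ_j<0$. Its *ratio* is then $|Q_j|/|P_j|$. The crossing coordinates with a common ratio form a *class*, and a class $X$ is *balanced* if $\sum_{j\in X}\varepsilon_j|P_j|=0$. The edge is ***flat*** if all its classes are balanced. A flat edge is ***tight*** if each class has exactly one plus member or exactly one minus member.

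Balance can be tested at either endpoint. Rescaling the endpoints by positive numbers changes neither the classes nor their balance.

**Lemma 3.1.** *(i) The function $h$ is affine on $[P,Q]$ if and only if the edge is flat. (ii) If $[P,Q]$ is tight and its endpoints have no zero coordinate, then every sufficiently close flat edge has the same classes.*

*Proof.* (i) A class $X$ of ratio $\rho$ vanishes at $t=1/(1+\rho)$ along $(1-t)P+tQ$. There the slope of $h$ jumps by $(1-\lambda)(1+\rho)\sum_{j\in X}\varepsilon_j|P_j|$. There are no other kinks.

(ii) The same coordinates cross, and distinct ratios stay distinct. Thus the new classes refine the old ones. A balanced class needs both a plus and a minus member, so no old class can split. $\blacksquare$

**Definition 3.2.** An *$N$-gon* is an $N$-periodic sequence $(P_i)_{i\in\mathbb Z}$ in $\mathbb R^m$ with no zero coordinates and with flat edges $[P_i,P_{i+1}]$. It is ***rigid*** if there is $\delta>0$ with the following property. Whenever a sequence $(P_i')$ has flat edges and $\sup_i\|P_i'-P_i\|<\delta$, each $P'_i$ is a positive multiple of $P_i$. The sequence $(P'_i)$ need not be periodic.

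**Theorem 3.2.** *Let $m\ge50$ and let $N\ge48$ be even. For a suitable $\varepsilon$, there are at least*
$$\big((\lfloor m/2\rfloor-17)!\big)^{(N-38)/4}$$
*rigid $N$-gons, no two related by an $\varepsilon$-preserving permutation of coordinates, such that:*

- *(a) $h(P_i)=1$ for all $i$;*
- *(b) some coordinate crosses every edge;*
- *(c) $P_{i+8}=P_i$ for $0\le i\le23$.*

*Proof (Sketch).* We alternate two kinds of tight edges. On a *link*, the classes are pairs, so matched coordinates have equal magnitudes. On a *brace*, there are three or four classes. Together with the two neighbouring links, they determine both endpoints up to scale. Here is a small brace, listed by magnitudes $(|P_j|,|Q_j|)$:

| ratio | plus coordinates | minus coordinates |
|---|---|---|
| $2$ | $(1,2),(1,2),(2,4),(4,8)$ | $(8,16)$ |
| $1$ | $(16,16)$ | $(1,1),(1,1),(2,2),(4,4),(8,8)$ |
| $1/8$ | $(8,1),(8,1)$ | $(16,2)$ |

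Apart from boundedly many exceptions, each block of four edges allows a nearly arbitrary permutation of the plus coordinates, which gives the count. The full proof is in Appendices A.2–A.4. $\blacksquare$

## 4 Overparameterized Three-Layer Landscapes

### 4.1 Locked components

Rigidity controls the second hidden layer. To control the first as well, we realize a polygon with no first-layer neuron to spare.

**Theorem 4.1.** *Let $m_1,m_2\ge50$, and let $N$ be the even number among $m_1-1$ and $m_1-2$. Each $N$-gon $P$ of Theorem 3.2, with $m=m_2$, determines a nonempty set $K(P)$ that is open and closed in $\mathcal Z$. Its components are locked. If $P\ne P'$, no permutation of neurons sends a point of $K(P)$ into $K(P')$.*

*Proof (Sketch).* The polygon is traversed twice as $x$ goes around $S$, and one first-layer neuron produces each of its $N$ corners. The remaining one or two neurons are the negatives of existing ones and supply a linear term. They cannot separate from their partners without creating a kink in the output. Nearby zero-loss networks therefore trace polygons with the same number of corners, and rigidity forces these polygons to equal $P$. Corners cannot merge at finite parameter values, because consecutive vertices of $P$ differ. The full proof is in Appendix A.5. $\blacksquare$

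**Remark 4.1.** After adding four neurons to the first layer and one to the second, we can build the teacher beside any global minimum and interpolate the output weights. So each locked minimum can be unlocked by widening, in agreement with Şimşek et al. and Kuditipudi et al. However, the wider network has locked minima of its own.

### 4.2 Width-dependent number of components

Let $B(m_1,m_2)$ be the number of components of $\mathcal Z$, where components related by a permutation of neurons are identified. Positive rescalings of neurons preserve each component.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $m_1,m_2\ge50$,*
$$\big((\lfloor m_2/2\rfloor-17)!\big)^{(m_1-40)/4}\ \le\ B(m_1,m_2)\ \le\ m_2^{\,Cm_1m_2}.$$
*The lower bound holds for the locked components alone. In particular, $\log B(m_1,m_2)=\Theta(m_1m_2\log m_2)$.*

The lower bound follows from Theorems 3.2 and 4.1, since $N\ge m_1-2$. The upper bound is proved in Appendix A.6.

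**Remark 4.2.** At bounded weights, the separation survives small losses and finite samples. Take a closed ball that meets every $K(P)$. Inside it, the compact sets $\{L\le\delta\}$ decrease to $\mathcal Z$ as $\delta\downarrow0$. Almost surely, so do the empirical zero-loss sets along an i.i.d. sample. The sets $K(P)$ and the rest of $\mathcal Z$ have disjoint open neighbourhoods in the ball. They therefore remain separated there for small $\delta$ or large samples. We claim no bound that is uniform in the radius.

## 5 Conclusion & Discussion

One extra neuron per layer connects the copies of a teacher, but no amount of overparameterization guarantees that all global minima of a deep ReLU network are connected. For the teacher $|x_1|+|x_2|$, two-layer students have one zero-loss component from width five on. Three-layer students of width $m$ have $m^{\Theta(m^2)}$, even modulo permutations. Hence no list of continuous function-preserving moves, combined with permutations, generates the zero-loss set from the teacher.

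The construction uses the piecewise linearity of $\sigma$ and the evenness of the teacher. We have not settled the question for generic teachers, smooth activations, or more than two wide hidden layers. We also make no claim about how often training reaches a locked component.

## Appendix A: Proofs

Section A.1 treats two layers. Sections A.2–A.4 construct the polygons, Section A.5 turns them into networks, and Section A.6 proves the upper bound.

### A.1 Two Layers: Proof of Proposition 2.2

The retraction of Lemma 2.1 applies to two layers as well. Start from any network computing $f^*$. Move its output weights along segments until the neurons with nonzero output weight are linearly independent. Comparing kinks shows that each axis is then the zero line of one neuron or of two opposite neurons. Every other line in use carries an opposite pair that computes a linear function.

Suppose such a pair exists. After rescaling it computes $\sigma(w\cdot x)-\sigma(-w\cdot x)=(1+\lambda)w\cdot x$. By moving $w$, it can continuously absorb any linear function. Let it absorb the other pairs and eliminate the second neuron on each axis. Four neurons remain in use: the pair, $\sigma(s_1x_1)$ and $\sigma(s_2x_2)$, with $s_1,s_2\in\{\pm1\}$.

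Turn a free neuron into $\sigma(-s_1x_1)$, and transfer the $x_1$-part of the linear function to $\sigma(s_1x_1)-\sigma(-s_1x_1)$. Now $w$ is parallel to $(0,1)$, and one member of the pair merges with $\sigma(s_2x_2)$.

In all cases we reach a network that uses only $\sigma(\pm x_1)$ and $\sigma(\pm x_2)$. By linear independence it is the four-neuron teacher with silent neurons added. It lies in the teacher's expansion manifold, which is connected for $m>4$ by Theorem 3.1 of Şimşek et al. That statement concerns a subset of parameter space and does not depend on the activation. $\blacksquare$

### A.2 Braces

For $k\in\{1,2,3\}$, let $q_k>1$ be the unique positive root of $q^k=q^{k-1}+1$. Then $q_1=2$, while $q_2$ and $q_3$ are algebraic units of degrees $2$ and $3$. For $k\ne k'$ and integers $a,b$,
$$q_k^a=q_{k'}^b\quad\Longrightarrow\quad a=b=0. \tag{2}$$
Indeed, the common value is a positive unit in $\mathbb Q(q_k)\cap\mathbb Q(q_{k'})=\mathbb Q$, so it equals $1$.

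Fix $k$ and a size $\nu\ge7$. Put $q=q_k$ and $e=\nu-4$, and define $y_s,z_s$ for $s\in\mathbb Z_\nu$ by the following table.

| $s$ | $0$ | $1\le s\le k$ | $k+1$ | $k+2$ | $k+3\le s\le\nu-1$ |
|---|---|---|---|---|---|
| $\log_q y_s$ | $e$ | $s-1$ | $e+k$ | $e+k-1$ | $s-4$ |
| $\log_q z_s$ | $0$ | $s$ | $e+k$ | $k-1$ | $s-3$ |

A *brace of type $k$* has $2\nu$ *slots*, each carrying an entry magnitude and an exit magnitude. The plus slot $s^+$ carries $(y_s,z_s)$, and the minus slot $s^-$ carries $(y_{s+1},z_s)$. The table gives three ratio classes:
$$\begin{aligned}
\mathsf A&=\{(k+1)^-\}\cup\{s^+:s\ne0,k+1,k+2\}&&\text{of ratio }q,\\
\mathsf B&=\{(k+1)^+\}\cup\{s^-:s\ne k,k+1\}&&\text{of ratio }1,\\
\mathsf C&=\{k^-,\,0^+,\,(k+2)^+\}&&\text{of ratio }q^{-e}.
\end{aligned}$$
Each has a unique member of one sign. The design was suggested by Fox's free differential calculus (1953): the balance sums are the abelianized derivatives of the word that lists the classes of $0^+,0^-,1^+,1^-,\dots$. The proof does not use that theory.

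**Lemma A.1.**

1. *All three classes are balanced.*
2. *Replace $y,z$ by positive vectors $y',z'$. If the ratio is still constant on each of $\mathsf A,\mathsf B,\mathsf C$, and $\mathsf C$ is balanced, then $y'$ is a multiple of $y$ and $z'$ is a multiple of $z$.*
3. *The only ties among the $y_s$ are at $\{k,k+3\}$ and, if $k=1$, at $\{0,3\}$. The only ties among the $z_s$ are at $\{k-1,k+2\}$ and $\{k,k+3\}$.*
4. *For $k+3\le s\le\nu-2$, slot $0^+$ has a larger entry magnitude and a smaller exit magnitude than slot $s^-$.*

*Proof.* (1) At the exit, the balance of $\mathsf C$ reads $1+q^{k-1}=q^k$. Let $\beta_{\mathsf A},\beta_{\mathsf B}$ be the signed sums of entry magnitudes in the other classes. The signed sum over all slots vanishes at both ends. Hence $\beta_{\mathsf A}+\beta_{\mathsf B}=0=q\beta_{\mathsf A}+\beta_{\mathsf B}$, and both sums are zero.

(2) Rescale $z'$ so that $\mathsf B$ has ratio $1$, and let $\rho,\rho'$ be the ratios of $\mathsf A,\mathsf C$. The product of the ratios over the plus slots equals the product over the minus slots. Thus $\rho^{\nu-3}\rho'^2=\rho\rho'$, that is, $\rho'=\rho^{-e}$. In the sequence $y'_0,z'_0,y'_1,z'_1,\dots$, each term is determined by the preceding term and the ratio of one slot. Up to a common factor, $y',z'$ are therefore given by the table with $\rho$ in place of $q$. The balance of $\mathsf C$ gives $\rho^k=\rho^{k-1}+1$, so $\rho=q$.

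(3) This is read from the table.

(4) The two slots carry $(q^e,1)$ and $(q^{s-3},q^{s-3})$, with $0<s-3<e$. $\blacksquare$

### A.3 Proof of Theorem 3.2 for Even $m$

Let $m=2n$ with $n\ge25$. Take $n$ plus coordinates, labelled by $\mathbb Z_n$, and $n$ minus coordinates. A *matching* is a bijection from plus to minus coordinates. Fix a matching $M_0$, and distinguish the coordinates $j_+=0$ and $j_-=M_0(8)$.

**Placing a brace.** Take a matching $M$, a brace of size $n$, and a permutation $\pi$ of $\mathbb Z_n$ with $\pi(0)=0$. Give slot $s^+$ to coordinate $\pi(s)$ and slot $s^-$ to coordinate $M(\pi(s+1))$. The entry magnitudes agree on the pairs of $M$. The exit magnitudes agree on the pairs of the *exit matching*
$$M'(\pi(s))=M(\pi(s+1)).$$
The next brace is always placed using this exit matching.

At the entry vertex, make $j_+$ and $j_-$ positive and all other coordinates negative. At the exit vertex, use the opposite signs. The edge from one exit vertex to the next entry vertex is a *link*. Every coordinate crosses every edge.

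We use two kinds of blocks, both starting and ending with $M_0$.

**Short blocks (four vertices).** Let $\pi$ fix $-8,\dots,8$. Place a brace of type 1 using $\pi$, then a brace of type 2 using $s\mapsto\pi(-s)$. The final matching sends $\pi(-s)$ to $M'(\pi(-s-1))=M_0(\pi(-s))$, so it is $M_0$. The coordinate $j_-$ occupies slots $7^-$ and $(n-8)^-$.

**The long block (six vertices).** Place braces of types 1 and 2, both using the identity. In these, $j_-$ occupies slots $7^-$ and $6^-$, and the resulting matching is $M''(x)=M_0(x+2)$. If $n$ is odd, finish with a brace of type 3 using $s\mapsto-2s$. Its exit matching is $x\mapsto M''(x-2)=M_0(x)$, and $j_-$ occupies slot $(n-4)^-$.

If $n=2l$ is even, we modify this third brace. Take type 3 and size $\nu=n-1$, and add two slots $D^+,D^-$, both carrying $(y_{l-1},z_{\nu-1})$. They form a fourth balanced class, of ratio $q^l$. Arrange the slots in two cycles:
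$$\big(0^+,0^-,\dots,(l-2)^+,(l-2)^-,\,D^+,\,(\nu-1)^-\big),$$
$$\big((l-1)^+,(l-1)^-,\dots,(\nu-2)^-,\,(\nu-1)^+,\,D^-\big).$$
Each cycle has $l$ plus slots. Each minus slot shares its exit magnitude with its predecessor and its entry magnitude with its successor.

Give the plus slots of the first cycle to $0,-2,-4,\dots$ in order, and those of the second to $-3,-5,\dots$. Give the minus slot preceding the slot of $x$ to $M''(x)$. The exit matching is again $M_0$, and $j_-=M''(6)$ occupies slot $(l-4)^-$. Among plus coordinates, the added slots create only the ties $\{2,-3\}$ at the entry and $\{2,-1\}$ at the exit.

**The polygon.** If $4\mid N$, concatenate $N/4$ short blocks cyclically. Otherwise use $(N-6)/4$ short blocks followed by the long block. Let $P_0$ be the first entry vertex, and take $\pi=\mathrm{id}$ in the first eight blocks.

**All edges are tight.** For braces, this follows from Lemma A.1(1). On a link, the two members of a matched pair have the same magnitudes at both ends. It remains to show that different pairs have different ratios.

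Consecutive braces have different types. By (2), two pairs could have the same ratio only if their plus coordinates were tied at both ends of the link. Call a brace *forward* if it is the first of a short block or one of the first two of the long block. Call the others *backward*. By Lemma A.1(3), every tie in a forward brace lies within $\{0,\dots,6\}$. Every tie in a backward brace contains an element of $\{-12,\dots,-1\}$. These sets are disjoint in $\mathbb Z_n$.

Every link joins a forward and a backward brace, except the first link of the long block. There the ties are $\{0,3\},\{1,4\}$ at one end and $\{2,5\}$ at the other. So the classes of every link are exactly its matched pairs.

**Rigidity.** By Lemma 3.1(ii), a nearby sequence with flat edges has the same classes. The links force matched coordinates to have equal magnitudes at both ends of each brace. The magnitudes in the slots $s^+,s^-$ therefore have the form $(y'_s,z'_s),(y'_{s+1},z'_s)$. This also holds in the modified brace: the class $\{D^+,D^-\}$ forces its two slots to carry equal magnitudes, which restores the original equalities by transitivity. Lemma A.1(2) now shows that each vertex is a positive multiple of the original one.

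**Normalization.** At each vertex, $\sum_j\varepsilon_j|P_{i,j}|=0$. By (1) and our choice of signs,
$$h(P_i)=\pm(1+\lambda)\big(|P_{i,j_+}|-|P_{i,j_-}|\big),$$
with $+$ at entries and $-$ at exits. In every brace, $j_+$ occupies $0^+$ and $j_-$ occupies a slot covered by Lemma A.1(4). Thus $h(P_i)>0$. Dividing each $P_i$ by $h(P_i)$ gives (a) and preserves rigidity. Properties (b) and (c) hold by construction.

**Counting.** At least $(N-38)/4$ short blocks remain free, each with $(n-17)!$ choices of $\pi$. The first vertex of a block determines $\pi$, because the ratios $y_s/y_0$ for $9\le s\le n-9$ are distinct. So the polygons are distinct. They all share the link $[P_1,P_2]$, on which a coordinate is identified by its ratio and its sign $\varepsilon_j$. An $\varepsilon$-preserving permutation relating two of them must therefore be the identity. $\blacksquare$

### A.4 Proof of Theorem 3.2 for Odd $m$

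Take a polygon $P$ from Section A.3 in dimension $m-1$, and add a plus coordinate $*$. We let it change places with other coordinates, much as the spare neuron does in the connectivity proof of Şimşek et al.

Fix a word $a_0\cdots a_{N-1}$ made of the pieces $01020102$ and $010101$, beginning with four copies of the first. This is possible because $N-32\ge16$ is even. Each letter is a plus coordinate, and $P_{i,a_i}>0$ by our choice of signs.

Extend $P_i$ to $\widehat P_i$ by $\widehat P_{i,*}=P_{i,a_i}$. The transposition $\tau_i=(*\ a_i)$ fixes $\widehat P_i$. Put $s_{-1}=\mathrm{id}$ and $s_i=\tau_i\circ s_{i-1}$. The transpositions of each piece multiply to the identity, since
$$\big((*\,2)(*\,0)(*\,1)(*\,0)\big)^2=\big((*\,2)(0\,1)\big)^2=\mathrm{id},\qquad \big((*\,1)(*\,0)\big)^3=\mathrm{id}.$$
Viewing vectors as functions of the coordinate, we obtain an $N$-periodic sequence
$$Q_i=\widehat P_i\circ s_i=\widehat P_i\circ s_{i-1}.$$
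The edge $[Q_i,Q_{i+1}]$ is a permuted copy of $[\widehat P_i,\widehat P_{i+1}]$, which $*$ does not cross. It is therefore flat. Also $h(Q_i)=1+P_{i,a_i}>0$.

To prove rigidity, let $Q'$ be close to $Q$ with flat edges. Put $R_i=Q'_i\circ s_i^{-1}$ and $R^-_i=Q'_i\circ s_{i-1}^{-1}$. These vectors are close to $\widehat P_i$ and differ by exchanging the entries $*$ and $a_i$. The edges $[R_i,R^-_{i+1}]$ are flat, and every coordinate except $*$ crosses them. Summing the balance equations gives
$$\sum_{j\ne*}\varepsilon_j|R_{i,j}|=0=\sum_{j\ne*}\varepsilon_j|R^-_{i,j}|.$$
The two exchanged entries are positive, so they are equal, and $R_i=R_i^-$. Deleting $*$ from $(R_i)$ leaves a sequence with flat edges close to $P$. By rigidity of $P$, each $R_i$ is a positive multiple of $\widehat P_i$. Hence $Q$ is rigid.

Normalize to obtain (a). Every minus coordinate gives (b), and the first 32 letters give (c). Since the word is fixed, $Q$ determines $P$. On the common edge $[Q_1,Q_2]$ exactly one coordinate fails to cross, and the others are identified as before. So the count is unchanged. $\blacksquare$

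### A.5 From Polygons to Networks: Proof of Theorem 4.1

**Frames.** A *frame* consists of points $p_0,\dots,p_{N-1}\in S$ with strictly increasing polar angles in $[0,\pi)$, such that $p_0=(1,0)$ and $p_{20}=(0,1)$. Extend it by $p_{i+N}=-p_i$. *Sector $i$* is the cone spanned by $p_i$ and $p_{i+1}$. It lies in a quadrant, so $[p_i,p_{i+1}]\subset S$. Let $n_i$ be $p_i$ rotated by $+\pi/2$.

For $2\le i\le N+1$, choose orientations $o_i$ and an index set $I$ as follows.

- If $m_1=N+2$, all $o_i$ equal $1$, and $I=\{2,N+1\}$.
- If $m_1=N+1$, then $o_i=-1$ for $10\le i\le17$, $o_i=1$ otherwise, and $I=\{25\}$.

The $m_1$ *features* of the frame are $\sigma(o_in_i\cdot x)$ for $2\le i\le N+1$ and $\sigma(-n_i\cdot x)$ for $i\in I$. A combination of features without kinks has zero coefficients on the lines outside $I$, and opposite coefficients on each pair in $I$. The vectors $n_i$, $i\in I$, are linearly independent. It follows that the features are linearly independent, and that the linear functions in their span are exactly the combinations of $n_i\cdot x$, $i\in I$.

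Let $\varphi$ be even, continuous, and linear on each sector $i$ with gradient $\gamma_i$. Write $\gamma_i-\gamma_{i-1}=\kappa_in_i$. Then $\varphi=\frac12\sum_{i=2}^{N+1}\kappa_i|n_i\cdot x|$, because the difference is even and linear. Set
$$\ell_\varphi=\begin{cases}\gamma_1,&m_1=N+2,\\ \gamma_1-\gamma_9+\gamma_{17},&m_1=N+1.\end{cases}$$
Telescoping, with $\gamma_{N+1}=-\gamma_1$, gives $\sum_io_i\kappa_in_i=-2\ell_\varphi$. By (1),
$$(1-\lambda)\varphi(x)=\sum_{i=2}^{N+1}\kappa_i\,\sigma(o_in_i\cdot x)+(1+\lambda)\,\ell_\varphi\cdot x.$$
Thus $\varphi$ lies in the span of the features if and only if $\ell_\varphi=\sum_{i\in I}b_in_i$ for some numbers $b_i$. In that case, for $i\in I$, the coefficients of $\sigma(n_i\cdot x)$ and $\sigma(-n_i\cdot x)$ in $\varphi$ are
$$\frac{\kappa_i+b_i}{1-\lambda}\quad\text{and}\quad\frac{-b_i}{1-\lambda}. \tag{3}$$

**The set $K(P)$.** Let $K(P)$ consist of all $\theta\in\mathcal Z$ with $\operatorname{sign}c=\varepsilon$ for which there is a frame such that:

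- the first-layer weight vectors, in a fixed order, are positive multiples of those of the features;
- $G(p_i)=P_i$ for all $i\in\mathbb Z$.

For such $\theta$, the map $G$ is linear on each sector and even.

**Step 1: $K(P)$ is nonempty.** Given a frame, define $G$ by $G(p_i)=P_i$ and linear interpolation on sectors. By (a) and Lemma 3.1(i), $h\circ G=1$ on $S$, so $h\circ G=f^*$. It suffices to choose the frame so that each $G_j$ is in the span of the features, and then to take $c=\varepsilon$.

If $m_1=N+2$, every frame works, since $n_2$ and $n_{N+1}$ span $\mathbb R^2$. If $m_1=N+1$, take $p_{25}=(-\frac12,\frac12)$. Write $p_i=(1-t_i,t_i)$ for $0\le i\le20$, and choose
$$t_2-t_1=t_{18}-t_{17}=2(t_{10}-t_9).$$
By (c), $G_j$ changes by the same amount across sectors $1$, $9$ and $17$. Its derivatives in the direction $(-1,1)$ on these sectors are therefore in proportion $1:2:1$. So $\ell_{G_j}\perp(-1,1)$, and $\ell_{G_j}$ is a multiple of $n_{25}$.

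**Step 2: both neurons of each opposite pair contribute.** Let $\theta\in K(P)$. For each $i$, let $h_i$ be the linear function that agrees with $h$ near $P_i$. Then $h_i\circ G=f^*$ near $p_i$. This equality extends to the two sectors adjacent to $p_i$ and, by evenness, to their opposites.

Fix $i\in I$ and put $\varphi=h_i\circ G$, which lies in the span of the features. Since $p_i$ is off the axes, $\kappa_i=0$. We claim that $|b_i|\ge1$.

If $m_1=N+2$, then $\varphi=f^*$ on sector $1$, so $b_2n_2+b_{N+1}n_{N+1}=(1,1)$. Taking inner products with $p_1$ and $p_2$ gives $b_2\,n_2\cdot p_1=1=b_{N+1}\,n_{N+1}\cdot p_2$.

If $m_1=N+1$, then $h_{25}=h_{17}=h_9=h_1$ by (c). So $\varphi=f^*$ on sectors $1,9,17$, and $b_{25}n_{25}=(1,1)$.

All the vectors $p_i,n_i$ have Euclidean norm at most $1$, so the claim holds in both cases. By (3), both features on line $i$ have coefficients of absolute value at least $1$ in $h_i\circ G$.

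**Step 3: $K(P)$ is closed.** Let a sequence in $K(P)$ converge to $\theta\in\mathcal Z$. The maps $G$ converge uniformly on $S$. Pass to a subsequence along which the frame points converge. In the limit, $G(p_i)=P_i$ still holds. Since $P_i\ne P_{i+1}$ by (b), consecutive points remain distinct and form a frame. No coordinate of $P_i$ vanishes, so no $c_j$ vanishes and $\operatorname{sign}c=\varepsilon$.

It remains to show that no first-layer weight vector tends to zero. The point $p_i$ is a positive combination of $p_{i-1}$ and $p_{i+1}$. By (b), some $G_j$ has alternating signs at these three points, so it has a kink along line $i$. This settles the lines carrying one neuron.

For a neuron on a line $i\in I$, the coefficient of its feature in $h_i\circ G$ is bounded along the sequence by a constant times the norm of its weight vector. Step 2 therefore bounds that norm away from zero. Hence $\theta\in K(P)$.

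**Step 4: $K(P)$ is open in $\mathcal Z$.** Let $\theta\in K(P)$ have frame $(p_i)$. Choose small discs $U_i$ around the $p_i$. For $\theta'\in\mathcal Z$ sufficiently close to $\theta$, the following hold:

- $\operatorname{sign}c'=\varepsilon$;
- the coordinates of $G'$ have the signs of $P_i$ throughout $U_i$;
- the first-layer zero lines meeting $U_i$ are exactly those of the one or two neurons that were on line $i$.

On $U_i$ we have $f^*=h_i\circ G'$. This is a linear combination of the first-layer neurons, with coefficients continuous in $\theta'$.

For $i\in I$, both neurons have nonzero coefficients by Step 2. Since $f^*$ is linear on $U_i$, their zero lines must still coincide. For $i=20$ and $i=N$, the teacher has a kink along an axis in $U_i$, so the single zero line there must still be that axis. Thus the first layer of $\theta'$ comes from a frame $(p_i')$ close to $(p_i)$.

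Put $P_i'=G'(p_i')$. Since $[p_i',p_{i+1}']\subset S$ and $\theta'\in\mathcal Z$, we have $h=1$ on every edge $[P_i',P_{i+1}']$. These edges are flat by Lemma 3.1(i). Rigidity makes $P_i'$ a positive multiple of $P_i$, and $h(P_i')=h(P_i)=1$ gives $P_i'=P_i$. Hence $\theta'\in K(P)$.

**Step 5: conclusion.** The set $K(P)$ is a nonempty union of components of $\mathcal Z$. On it, all $c_j$ and all $w_i$ are nonzero. If a column of $V$ vanished, we could shrink the corresponding $w_i$ to zero within $\mathcal Z$ and so leave $K(P)$, which is impossible. The components are therefore locked.

A frame is determined by the set of first-layer zero lines. If a permutation of neurons sends a point of $K(P)$ into $K(P')$, the two frames agree. Then $P'$ is an $\varepsilon$-preserving coordinate permutation of $P$, and Theorem 3.2 gives $P'=P$. $\blacksquare$

### A.6 The Upper Bound in Theorem 4.2

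We use the theorem of Milnor (1964): a subset of $\mathbb R^D$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{D-1}$ components.

For each nonzero $w_i$, rotate it by $\pm\pi/2$ to a vector $u_i$ with polar angle in $[0,\pi)$. After a permutation, we may assume that the zero vectors come first and that the $u_i$ are sorted by angle. Record which $w_i$ vanish, the sign of each rotation, the signs of the coordinates of each $u_i$, and which consecutive $u_i$ are parallel. There are $2^{O(m_1)}$ possible records, each described by $O(m_1)$ sign conditions of degree at most $2$.

Given this record, the axes and the first-layer zero lines divide the plane into at most $2m_1+4$ sectors in a known order. Each bounding ray has a generator $r_a$ that is either $\pm u_i$ or a signed coordinate vector. The signs of all $w_i\cdot r_a$ are determined.

Next record the signs of the $c_j$, taking $\varepsilon_j=1$ if $c_j=0$. Each $G_j(r_a)$ is then a polynomial of degree at most $4$ in $\theta$, and we record its sign. Finally, on each edge $[G(r_a),G(r_{a+1})]$, record the order of the ratios of the crossing coordinates, including ties. There are at most $m_2^{m_2}$ such orders per edge, each described by at most $m_2$ sign conditions of degree at most $8$. Altogether there are $m_2^{O(m_1m_2)}$ records.

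By Lemma 3.1(i), $\theta\in\mathcal Z$ if and only if $h(G(r_a))=f^*(r_a)$ for all $a$ and every class is balanced. The part of $\mathcal Z$ with a given record is therefore defined by $O(m_1m_2)$ polynomial equations and strict inequalities of degree at most $8$.

Replace each inequality $F>0$ by $t^2F=1$, with a new variable $t$. This exhibits the part as a projection of an algebraic set in $O(m_1m_2)$ variables, defined in degree at most $10$. By Milnor's theorem it has $2^{O(m_1m_2)}$ components. Every component of $\mathcal Z$ has a permuted copy that contains a component of one of these parts. Hence $B(m_1,m_2)\le m_2^{O(m_1m_2)}$. $\blacksquare$
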